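\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The price of selecting the norm\\ in Tikhonov and RKHS regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
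\maketitle

\begin{abstract}
Small noise analysis ranks regularization norms by their errors under an oracle
hyper-parameter. We ask whether the data can find the best norm. For a linear inverse
problem with white noise and any finite family of Hilbert norms, commuting with the
normal operator or not, we determine the smallest factor by which an estimator must
exceed the oracle error. Up to a logarithm, and up to a constant for stable norms, this
price equals a modulus involving only two candidate solutions. It is attained by a rule
that selects one norm and one hyper-parameter. For finitely smoothing operators and the
usual norms, the price is bounded. For analytic kernels, it can be a power of the noise
level $\sigma$, even for a choice between the $L^2$ norm and an equivalent weighted $L^2$
norm. When the weight is a step function with one jump, the price is $\sigma^{-2/3+o(1)}$
in Gaussian deconvolution and $\sigma^{-1+o(1)}$ for the backward heat equation. In these
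two problems, not knowing the right norm divides the smoothness in the minimax rate by
exactly $2$ and $4$.
\end{abstract}

\textbf{Keywords}: ill-posed inverse problem, Tikhonov regularization, selection of norms,
oracle inequality, small noise

\section{Introduction}
Suppose that a function $\phi\in L^2_\rho$ is to be recovered from
\begin{equation}\label{eq:model}
y=L\phi+\sigma\dot W ,
\end{equation}
where $L$ is a compact operator into a Hilbert space $\Y$ and $\dot W$ is white noise.
Tikhonov regularization minimizes
\[
\|L\phi\|^2-2\ip{y,L\phi}+\lambda\|\phi\|_*^2 .
\]
It leaves two choices to the user, the hyper-parameter $\lambda$ and the norm $\|\cdot\|_*$.

Common norms include plain and weighted $L^2$ norms, Sobolev norms, and the data-adaptive
RKHS norm of \cite{LLA22}. Lang and Lu \cite{LL23} proposed to compare norms by letting an
oracle tune $\lambda$ and sending $\sigma$ to zero. They carried this out for an adaptive
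scale $H_G^s$ built from the normal operator $L^*L$.

The winner of such a comparison depends on the unknown $\phi$, so one needs to know whether
the data can reproduce the oracle's choice. The joint selection of the norm and the
hyper-parameter is the first open problem listed in \cite[Section 5]{LL23}. Norms that are
not diagonal in the eigenbasis of $L^*L$ are also left open there.

We study joint selection for general Hilbert norms. We call the best worst-case ratio of
an estimator's mean square error to the oracle's the \emph{price} $\Pi(\sigma)$ of the
family of norms. There are three main results; see also Table~\ref{tab}.
\begin{itemize}[leftmargin=6mm]
\item \emph{A formula for the price.} For every operator and every finite family, the price
is determined by a two-point modulus, and a rule that selects a single Tikhonov estimator
attains it (Theorem~\ref{thm:price}). We assume no commutativity, link condition or source
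condition.
\item \emph{Cases where selection succeeds.} For finitely smoothing operators, the data can
choose among adaptive, weighted $L^2$ and Sobolev norms at a bounded price
(Theorem~\ref{thm:mild}). Within the scale $H_G^s$, under the assumptions of \cite{LL23},
the price is less than logarithmic (Proposition~\ref{prop:adaptive}).
\item \emph{Failure of selection for analytic kernels.} Two norms that are arbitrarily close
to each other, and that can each be tuned at a logarithmic price, can together have a
polynomial price (Theorem~\ref{thm:analytic}). We find the exact exponent and the exact
loss in the minimax rate (Corollary~\ref{cor:rate}). The lower bounds apply to all
estimators. They cover, for the truncated cosine transform, the choice between the two
measures $\rho$ proposed in \cite{LL23}.
\end{itemize}

\paragraph{Notations.} We write $\|\cdot\|$ for the norms of $L^2_\rho$ and $\Y$ and for
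operator norms, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, and $\BB$ for the closed
unit ball of $L^2_\rho$. The singular values of an operator $T$ are
$\nu_1(T)\ge\nu_2(T)\ge\cdots$. The constants $c,C>0$ do not depend on $\sigma$, and
$\asymp$ means equality up to such constants. A bound $F\le\sigma^{o(1)}G$ means that
$F\le C_\eps\sigma^{-\eps}G$ for every $\eps>0$; lower bounds are read similarly.

\begin{table}[t]\centering
\begin{tabular}{lll}\toprule
Operator & Family of norms & Price $\Pi(\sigma)$\\ \midrule
arbitrary & one stable norm & $O(\log(1/\sigma))$\\
finitely smoothing & $H_G^s$, weighted $L^2$, $H^k$, $H_0^k$ & $\asymp1$\\
exponential spectral decay & several $H_G^{s_j}$, $s=\max s_j$ &
 $\asymp(\log(1/\sigma))^{\frac{2s+2}{2s+3}}$\\
analytic kernel & $H_G^s$ and step-weighted $L^2$ & $\ge\sigma^{-c}$\\
Gaussian deconvolution & $L^2$ and step-weighted $L^2$ & $\sigma^{-2/3+o(1)}$\\
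backward heat equation & $L^2$ and step-weighted $L^2$ & $\sigma^{-1+o(1)}$\\ \bottomrule
\end{tabular}
\caption{The price of selection as $\sigma\to0$. The hypotheses are given in
Section~\ref{sec:main}.}\label{tab}
\end{table}

\paragraph{Related works.}
For the \emph{prediction error} $\|L(\widehat\phi-\phi)\|^2$, selection is nearly free.
Improving on Kneip \cite{Kneip}, Bellec and Yang \cite{BY} showed that $M$ arbitrary
penalties, with all their hyper-parameters, cost only an additive $C\sigma^2\log(\ee M)$.
Our lower bounds show that this has no analogue for the reconstruction error.

For the \emph{reconstruction error}, oracle inequalities are well developed for estimators
that are diagonal in the singular basis \cite{CGPT,Golubev}, and a logarithmic cost of
adaptation is known for exponential spectral decay \cite{Tsybakov}. Non-diagonal results
concern norms or priors tied to the operator through one smoothness scale
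\cite{Natterer,GVY}, or dictionaries whose coefficients have unbiased estimators
\cite{ADP}. The recent continuation \cite{WLY} of \cite{LL23} keeps both the diagonal
structure and the oracle $\lambda$.

The closest \emph{general theory} is that of Juditsky and Nemirovski \cite{JN}. They estimate
over finite unions of convex sets from indirect observations, and show that the risk is
governed by pairwise unions, up to logarithmic factors. Their risk bounds are computed
numerically and are not in closed form. The upper bound in Theorem~\ref{thm:price} uses
their pairwise convex tests, Birg\'e's scores \cite{Birge}, and the duplication of the
observation from \cite{Nemirovski}. It adds the treatment of a continuum of
hyper-parameters and, for stable norms, removes all logarithms of $\sigma$. Our modulus
and its lower bound follow Lepskii \cite{Lepskii}, Brown and Low \cite{BL}, and Cai and Low
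\cite{CL}, who considered functionals. The indistinguishable pairs in
Theorem~\ref{thm:analytic} are analogues of Hermite--Pad\'e approximants, and the count of
sign changes in its upper bound is the classical one for Angelesco systems \cite{NS}. To our
knowledge, the polynomial price and its exponents are new.

\section{Tikhonov regularization with a family of norms}

\subsection{Inverse problems and Hilbert norms}
All Hilbert spaces are real and separable. Equation \eqref{eq:model} is understood weakly:
we observe $\ip{y,z}$ for $z\in\Y$, and $z\mapsto\ip{\dot W,z}$ is an isonormal Gaussian
process. Finitely many equations, as in \cite{LL23}, can be stacked into one. The following
assumption holds throughout; its last two conditions are normalizations.

\begin{assumption}
The normal operator $\cL=L^*L$ is of trace class and has infinite rank. Moreover,
$\|L\|\le1$ and $0<\sigma\le1$.
\end{assumption}

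Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\cL$, with orthonormal
eigenfunctions $\psi_i$. Put $V_k=\operatorname{span}\{\psi_1,\dots,\psi_k\}$, and let $P_k$
be the orthogonal projection onto $V_k$.

We specify a Hilbert norm $\|\phi\|_*=\|Q^{-1/2}\phi\|$ on the range of $Q^{1/2}$ by a
bounded self-adjoint operator $Q\ge0$ such that $LQL^*$ has infinite rank. The Tikhonov
estimator is $T_\lambda y$, where $T_\lambda=QL^*(LQL^*+\lambda)^{-1}$. Its mean square error is
\[
e(\phi;Q,\lambda)=\|R_\lambda\phi\|^2+\sigma^2v(\lambda),\qquad
R_\lambda=I-T_\lambda L,\quad v(\lambda)=\|T_\lambda\|_{HS}^2 .
\]

\begin{definition}[Stable norm]
The norm is stable with constant $B\ge1$ if $\|R_\lambda\|\le B$ for all $\lambda>0$.
\end{definition}

By uniform boundedness, a norm is stable if its noiseless estimators converge as
$\lambda\to0$ for every $\phi$. The next lemma is proved in Appendix~\ref{app}.

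\begin{lemma}[The regularization path]\label{lem:path}
Let $(\mu_i,u_i)$ be the positive eigenpairs of $LQL^*$, in decreasing order, and let
$0<\lambda'\le\lambda$.
\begin{itemize}[leftmargin=8mm]
\item[\rm(a)] $R_\lambda=\lambda(Q\cL+\lambda)^{-1}$. Hence
$\phi=R_\lambda\phi+\lambda^{-1}Q\cL R_\lambda\phi$.
\item[\rm(b)] $v(\lambda)=\sum_i\|QL^*u_i\|^2(\mu_i+\lambda)^{-2}$ is continuous and strictly
decreasing from $\infty$ to $0$, and
$\|T_{\lambda'}-T_\lambda\|_{HS}^2\le v(\lambda')-v(\lambda)$.
\item[\rm(c)] If the norm is stable, then $\|R_{\lambda'}\phi\|\le B\|R_\lambda\phi\|$.
\end{itemize}
\end{lemma}

\subsection{Examples of norms}
\begin{itemize}[leftmargin=6mm]
\item The \emph{adaptive norm} $H_G^s$ of \cite{LL23}, with $s\ge0$, has $Q=\cL^s$. The case
$s=0$ is $L^2$ regularization and $s=1$ is the RKHS regularization of \cite{LLA22}. These
norms are stable with $B=1$.
\item The \emph{weighted norm} $\|\phi\|_w^2=\int w\phi^2\,d\rho$, with
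$0<\inf w\le\sup w<\infty$, has $Q$ equal to multiplication by $m=1/w$. The operator $m\cL$
is self-adjoint and nonnegative in the inner product of $\|\cdot\|_w$, so this norm is stable.
\item The \emph{Sobolev norm} $\sum_{i\le k}\|\phi^{(i)}\|^2$ on $H^k(0,1)$ or $H_0^k(0,1)$ has
$Q=\iota\iota^*$, where $\iota$ is the embedding into $L^2(0,1)$.
\end{itemize}

\subsection{The price of selection}
Fix a family $\cQ=\{Q_1,\dots,Q_M\}$. Its oracle error is
\[
e_*(\phi)=\sigma^2+\min_{j\le M}\,\inf_{\lambda>0}e(\phi;Q_j,\lambda).
\]
The term $\sigma^2$ is needed because the infimum vanishes at $\phi=0$. Letting
$\lambda\to\infty$ shows that $e_*(\phi)\le\sigma^2+\|\phi\|^2$. Also,
$e_*(\phi/u)\le e_*(\phi)$ for $u\ge1$.

\begin{definition}[Price and modulus]
The price of $\cQ$ is
\[
\Pi(\sigma)=\inf_{\widehat\phi}\,\sup_{\phi\in\BB}
\frac{\E_\phi\|\widehat\phi-\phi\|^2}{e_*(\phi)},
\]
where $\widehat\phi$ ranges over all estimators, possibly randomized. A quadruple
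$(\phi,\phi',\delta,\delta')$ with $\phi,\phi'\in\BB$ and $\delta\ge\delta'>0$ is admissible if
\[
e_*(\phi)\le\delta^2,\qquad e_*(\phi')\le\delta'^2,\qquad
\|L(\phi-\phi')\|^2\le\sigma^2\bigl(1+2\log(\delta/\delta')\bigr).
\]
The modulus $\kappa(\sigma)$ is the supremum of $\|\phi-\phi'\|^2/\delta^2$ over admissible
quadruples.
\end{definition}

Thus $\kappa$ is large when two functions are far apart, produce nearly the same data, and
are each recovered well by some norm of the family. The quadruple
$(\sigma\psi_1,0,\sqrt2\sigma,\sqrt2\sigma)$ shows that $\kappa\ge1/2$. Every admissible
quadruple satisfies
\begin{equation}\label{eq:adm}
\delta\ge\sigma,\qquad \max\{e_*(\phi),e_*(\phi')\}\le\delta^2,\qquad
\|L(\phi-\phi')\|^2\le\sigma^2\ell,\quad \ell:=1+2\log(\delta/\sigma).
\end{equation}
In particular $\kappa$ is finite. In upper bounds we may assume $\delta\le2$, since the other
quadruples contribute at most $1$.

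\section{Small noise analysis of the price}\label{sec:main}
We first show that the modulus determines the price. We then evaluate the modulus, first in
cases where selection succeeds and then in cases where it fails.

\subsection{Arbitrary operators: reduction to two solutions}

\begin{theorem}[The price equals the modulus]\label{thm:price}
There is an absolute constant $C$ such that, for every family of $M$ Hilbert norms,
\[
\tfrac18\kappa(\sigma)\le\Pi(\sigma)\le C\log(\ee M/\sigma)\,\kappa(\sigma).
\]
If all the norms are stable with constant $B$, then
\[
\tfrac18\kappa(\sigma)\le\Pi(\sigma)\le CB^2\log(\ee M)\,\kappa(\sigma).
\]
Each upper bound is attained by the Tikhonov estimator with a norm $Q_{\hat\jmath}$ and a
hyper-parameter $\hat\lambda$ chosen by a randomized rule that does not use $\phi$.
\end{theorem}

The rule is built in three steps.
\begin{itemize}[leftmargin=.7in]
\item[Step 1:] Cover the sublevel sets of $e_*$ by finitely many convex sets.
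\item[Step 2:] Compare any two distant estimates by a test between convex sets.
\item[Step 3:] Select the estimate whose worst defeat is smallest.
\end{itemize}

For Step 1, let $\delta_k=2^k\sigma$ for $0\le k\le k_1$, where $k_1$ is the first index with
$\delta_{k_1}^2\ge2$. Then $\delta_{k_1}^2<8$. A \emph{candidate} $\alpha$ consists of a norm in
$\cQ$, a hyper-parameter, and a level $k_\alpha\le k_1$. We write $T_\alpha,R_\alpha$ for its
operators and $\delta_\alpha=\delta_{k_\alpha}$.

\begin{lemma}[Convex covering]\label{lem:cover}
Let $(N,b)=(8M\sigma^{-4},2)$, or $(N,b)=(M,B)$ in the stable case. There is a set of
candidates, with at most $N$ at each level, such that
$\sigma\|T_\alpha\|_{HS}\le\delta_\alpha$ and the sets
\[
C_\alpha=\{\phi\in\BB:\|R_\alpha\phi\|\le b\delta_\alpha\},\qquad k_\alpha=k,
\]
cover $\{\phi\in\BB:e_*(\phi)\le\delta_k^2\}$ for every $k\le k_1$.
\end{lemma}
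\begin{proof}
If $e_*(\phi)\le\delta_k^2$, then $e(\phi;Q_j,\lambda)\le\delta_k^2$ for some $j$ and
$\lambda$. In the stable case, take for each norm the solution $\lambda'$ of
$\sigma^2v(\lambda')=\delta_k^2$. Then $\lambda'\le\lambda$, and Lemma~\ref{lem:path}(c) applies.

In general, take for each norm the solutions of $v(\lambda')=i\sigma^2$, for all integers
$1\le i\le\delta_k^2\sigma^{-4}$. One of them has $|v(\lambda')-v(\lambda)|\le\sigma^2$. By
Lemma~\ref{lem:path}(b), it satisfies $\|R_{\lambda'}-R_\lambda\|\le\sigma\le\delta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Lower bound.} Suppose that $\E_\phi\|\widehat\phi-\phi\|^2\le P\delta^2$ and
$\E_{\phi'}\|\widehat\phi-\phi'\|^2\le P\delta'^2$ for an admissible quadruple. Under $\phi'$,
the likelihood ratio of $\phi$ to $\phi'$ has second moment
$\exp(\|L(\phi-\phi')\|^2/\sigma^2)\le\ee\delta^2/\delta'^2$. The Cauchy--Schwarz inequality gives
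\[
\|\phi-\phi'\|\le\E_\phi\|\widehat\phi-\phi\|+\E_\phi\|\widehat\phi-\phi'\|
\le(1+\sqrt\ee)\sqrt P\,\delta .
\]
Hence $\Pi\ge\kappa/8$. The same computation with $\delta=\delta'$ shows that, for any two
functions and any estimator,
\begin{equation}\label{eq:twopoint}
\|L(\phi-\phi')\|\le\sigma\quad\Longrightarrow\quad
\max_{f\in\{\phi,\phi'\}}\E_f\|\widehat\phi-f\|^2\ge\tfrac18\|\phi-\phi'\|^2 .
\end{equation}

\emph{Step 2: the tests.} For two candidates $\alpha,\alpha'$, put
$l=|k_\alpha-k_{\alpha'}|$ and $\bar\delta=\max(\delta_\alpha,\delta_{\alpha'})$. On $C_\alpha$ we
have $e_*\le(2b\delta_\alpha)^2$. For $f\in C_\alpha$ and $f'\in C_{\alpha'}$, it follows that
\begin{equation}\label{eq:sep}
\|f-f'\|\le2b\sqrt\kappa\,\bar\delta\,
\max\Bigl\{1,\frac{\|L(f-f')\|}{\sigma\sqrt{1+l}}\Bigr\}.
\end{equation}
Indeed, after dividing $f$ and $f'$ by the maximum, they form an admissible quadruple with
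$2b\delta_\alpha$ and $2b\delta_{\alpha'}$, in the appropriate order.

Draw an independent white noise $\dot W'$ and set $y^\pm=y\pm\sigma\dot W'$. These are
independent observations with noise level $\sqrt2\sigma$. Define
\[
x_\alpha=T_\alpha y^+,\qquad D=D_{\alpha\alpha'}=\|x_\alpha-x_{\alpha'}\|,\qquad
t=4\sqrt{4+\log N},\qquad \Lambda=6bt\sqrt\kappa .
\]
We compare $\alpha$ and $\alpha'$ only if $u:=D/(\Lambda\bar\delta)>1$. In that case let
$U_\alpha=\{f\in C_\alpha:\|f-x_\alpha\|\le D/3\}$, and define $U_{\alpha'}$ likewise. If exactly
one of these sets is empty, its candidate loses. If both are empty, the loser is chosen by a
fixed ordering.

Otherwise, $LU_\alpha$ and $LU_{\alpha'}$ are nonempty, compact and convex. Let $(z,z')$ be a
nearest pair and $\Delta=\|z-z'\|$. The sets $U_\alpha$ and $U_{\alpha'}$ are at least $D/3$
apart, so \eqref{eq:sep} gives $\Delta\ge\sigma tu\sqrt{1+l}$. We declare that $\alpha$ loses if
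\[
\ip{y^--\tfrac12(z+z'),\,z-z'}<0,
\]
and that $\alpha'$ loses otherwise. This statistic does not depend on which nearest pair is
used. If the true $\phi$ lies in $U_\alpha$, then, given $y^+$, the statistic is Gaussian with
mean at least $\Delta^2/2$ and variance $2\sigma^2\Delta^2$. Therefore
\begin{equation}\label{eq:test}
\mathbb P(\alpha\text{ loses to }\alpha'\mid y^+)\le\ee^{-\Delta^2/(16\sigma^2)}
\le\ee^{-(4+\log N)(1+l)u^2}.
\end{equation}
The same holds with the roles of the candidates exchanged.

\emph{Step 3: the selection.} Let the score $S_\alpha$ be the maximum of
$\Lambda\delta_\alpha$ and of all $D_{\alpha\alpha'}$ such that $\alpha$ loses to $\alpha'$. Select
a candidate $\hat\alpha$ of least score. For every $\alpha$,
\begin{equation}\label{eq:score}
\Lambda\delta_{\hat\alpha}\le S_\alpha,\qquad\|x_{\hat\alpha}-x_\alpha\|\le S_\alpha .
\end{equation}
The first bound is immediate. If the second failed, the two candidates would have been
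compared, and the loser's score would exceed $S_\alpha\ge S_{\hat\alpha}$, which is impossible.

Fix $\phi\in\BB$. By Lemma~\ref{lem:cover}, there is $\alpha$ with $\phi\in C_\alpha$ and
$\delta_\alpha^2\le4e_*(\phi)$. The error $Z=\|x_\alpha-\phi\|$ satisfies
$\E Z^4\le Cb^4\delta_\alpha^4$. In any comparison with $D\ge3Z$ we have $\phi\in U_\alpha$, so
\eqref{eq:test} applies. Moreover, $D\le2^lu\Lambda\delta_\alpha$, and
$u^4\ee^{-pu^2}\le\ee^{-p}$ for $u\ge1$ and $p\ge2$. There are at most $2N$ opponents for each
$l$. Hence
\[
\E S_\alpha^4\le(\Lambda\delta_\alpha)^4+81\,\E Z^4
+2(\Lambda\delta_\alpha)^4\sum_{l\ge0}16^l\ee^{-4(1+l)}\le C(\Lambda\delta_\alpha)^4 .
\]
So $Y=S_\alpha/(\Lambda\delta_\alpha)\ge1$ has $\E Y^4\le C$, and \eqref{eq:score} gives
$\E\|x_{\hat\alpha}-\phi\|^2\le C\Lambda^2\delta_\alpha^2$.

It remains to pass to $T_{\hat\alpha}y=x_{\hat\alpha}-\sigma T_{\hat\alpha}\dot W'$. Let
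\[
\xi=\max_{\alpha'}\,2^{-|k_{\alpha'}-k_\alpha|/3}\,\|\sigma T_{\alpha'}\dot W'\|/\delta_{\alpha'} .
\]
Gaussian concentration and a union bound give $\mathbb P(\xi>x)\le CN\ee^{-x^2/8}$ for
$x\ge2$. Thus $\E\xi^6\le C\log^3(\ee N)$. By \eqref{eq:score},
$\delta_{\hat\alpha}\le Y\delta_\alpha$, so
$\|\sigma T_{\hat\alpha}\dot W'\|\le\xi Y^{4/3}\delta_\alpha$. By H\"older's inequality, the
second moment of this bound is at most $C\log(\ee N)\delta_\alpha^2$. Since $\kappa\ge1/2$,
\[
\E\|T_{\hat\alpha}y-\phi\|^2\le Cb^2\log(\ee N)\,\kappa\,e_*(\phi).
\]
The two choices of $(N,b)$ give the two upper bounds.
\end{proof}

\begin{corollary}[One norm]\label{cor:one}
A single stable norm has price at most $C_B\log(\ee/\sigma)$.
\end{corollary}
\begin{proof}
For an admissible quadruple, let $h=\phi-\phi'$ and solve $\sigma^2v(\lambda)=\delta^2$. By
Lemma~\ref{lem:path}(c) and \eqref{eq:adm},
$\|h\|\le\|R_\lambda h\|+\|T_\lambda Lh\|\le(2B+\sqrt\ell)\delta$.
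\end{proof}

For stable norms, a price larger than logarithmic is therefore caused by the choice of the
norm, and not by the choice of $\lambda$.

\subsection{Adaptive norms and finitely smoothing operators: a small price}
We begin with the setting of \cite{LL23}.

\begin{proposition}[Adaptive norms]\label{prop:adaptive}
Let $\cQ=\{\cL^{s_1},\dots,\cL^{s_M}\}$ and $s=\max_js_j$. As $\sigma\to0$,
\[
\Pi(\sigma)\asymp
\begin{cases}
1,&\text{if }\lambda_i\asymp i^{-\theta},\ \theta>1,\\
(\log(1/\sigma))^{\frac{2s+2}{2s+3}},&\text{if }\lambda_i\asymp\ee^{-\theta i},\ \theta>0.
\end{cases}
\]
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:price}, it suffices to estimate $\kappa$. Let $\beta=1+1/\theta$ in the
first case and $\beta=1$ in the second. Put $p=s+1$ and $g_\tau(x)=\min(1,\tau/x)^p$. For
$Q=\cL^{s_j}$ and $\lambda=\tau^{s_j+1}$, we have
$\|g_\tau(\cL)\phi\|\le2\|R_\lambda\phi\|$ and
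\begin{equation}\label{eq:vdiag}
v(\lambda)\asymp\sum_i\lambda_i^{-1}\min(1,\lambda_i/\tau)^{2s_j+2}.
\end{equation}
This sum is of order $\tau^{-\beta}$ for $\tau\le\lambda_1$. Since $g_\tau$ increases with
$\tau$, the difference $h=\phi-\phi'$ of an admissible quadruple satisfies
$\|g_\tau(\cL)h\|\le4\delta$ for $\tau=c(\sigma/\delta)^{2/\beta}$. Splitting the spectrum at
$u\tau$, with $u\ge1$, gives
\[
\frac{\|h\|^2}{\delta^2}\le\frac{\|Lh\|^2}{u\tau\delta^2}+16u^{2p}
\le C\,\frac{\ell}{u}\Bigl(\frac\sigma\delta\Bigr)^{2-2/\beta}+16u^{2p}.
\]
The upper bounds follow by taking $u=1$ if $\beta>1$, and $u=\ell^{1/(2p+1)}$ if $\beta=1$.

For the lower bound with $\beta=1$, let $\ell_0=\log(1/\sigma)$ and take the first $i$ with
$\lambda_i\le\sigma$. Let $\phi=\sigma(\ell_0/\lambda_i)^{1/2}\psi_i$. The choice $Q=\cL^s$,
$\tau=\lambda_i\ell_0^{-1/(2p+1)}$ gives
$e_*(\phi)\le\delta^2:=C\sigma^2\lambda_i^{-1}\ell_0^{1/(2p+1)}$. For small $\sigma$, the
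quadruple $(\phi,0,\delta,\sigma)$ is admissible. Hence $\kappa\ge c\,\ell_0^{2p/(2p+1)}$.
\end{proof}

Next we mix norms that have different eigenbases and different boundary conditions.

\begin{assumption}[Finite smoothing]\label{as:mild}
The measure $\rho$ is Lebesgue measure on $(0,1)$. For some integer $a\ge1$,
\[
c\|h\|_{(H_0^a)'}\le\|Lh\|\le C\|h\|_{(H^a)'},\qquad h\in L^2(0,1),
\]
and $\cL:H^t\to H^{t+2a}$ is bounded for every integer $t\ge0$.
\end{assumption}

\begin{theorem}[Bounded price]\label{thm:mild}
Under Assumption~\ref{as:mild}, let $\cQ$ be any finite family of adaptive norms, weighted
norms with piecewise $C^\infty$ weights, and Sobolev norms $H^k$ or $H_0^k$. Then
$\Pi(\sigma)\asymp1$.
\end{theorem}

Here the weights are smooth up to the endpoints of finitely many pieces. The proof rests on
one sequence of spaces that serves all these norms. It is constructed in Appendix~\ref{app}
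by Galerkin arguments in the spirit of \cite{Natterer,GVY}.

\begin{lemma}[Common approximation spaces]\label{lem:mild}
In the setting of Theorem~\ref{thm:mild}, $\lambda_n\asymp n^{-2a}$ and all the norms are
stable. There are subspaces $Y_n$, $n\ge1$, such that
\begin{equation}\label{eq:mildstab}
\|h\|\le C\bigl(n^a\|Lh\|+\dist(h,Y_n)\bigr),
\end{equation}
and each $Q\in\cQ$ has an exponent $p$ with
\begin{equation}\label{eq:jackson}
\mu_n\ge cn^{-p},\qquad\dist(Q\cL u,Y_n)\le Cn^{-p}\|u\| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mild}]
If $\lambda\le\mu_{2n}$, then $\frac12\le\nu_{2n}(LT_\lambda)\le\nu_n(L)\nu_n(T_\lambda)$. Hence
$v(\lambda)\ge n/(4\lambda_n)\ge cn^{2a+1}$. Given an admissible quadruple, take
$n=\lceil C_0(\delta/\sigma)^{2/(2a+1)}\rceil$ with $C_0$ large. Then
$e(\phi;Q,\lambda)\le\delta^2$ forces $\lambda>\mu_{2n}\ge cn^{-p}$. By
Lemma~\ref{lem:path}(a) and \eqref{eq:jackson}, $\dist(\phi,Y_n)\le C\delta$. The same holds
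for $\phi'$. Now \eqref{eq:mildstab} and \eqref{eq:adm} give
\[
\|\phi-\phi'\|\le C\delta\bigl((\delta/\sigma)^{-1/(2a+1)}\sqrt\ell+1\bigr)\le C\delta .
\]
Thus $\kappa\le C$, and Theorem~\ref{thm:price} applies.
\end{proof}

\subsection{Analytic kernels: a polynomial price}
We now work in $L^2(\cS)$, where $\cS$ is a compact interval with Lebesgue measure, and take
$L\phi=\int_\cS K(\cdot,x)\phi(x)\,dx$.

\begin{assumption}[Analytic kernel and spectral decay]\label{as:analytic}
The map $x\mapsto K(\cdot,x)$ extends holomorphically to a complex neighborhood of $\cS$, with
values in the complexification of $\Y$. For some $\gamma>0$ and every $t>0$,
\[
\lim_{k\to\infty}\frac{\log\lambda_{\lfloor tk\rfloor}}{\log\lambda_k}=t^\gamma .
\]
\end{assumption}

Exponential decay has $\gamma=1$. The assumption implies
\begin{equation}\label{eq:rv}
\lambda_{k+1}=\lambda_k^{1+o(1)},\qquad\lambda_{2k}=\lambda_k^{2^\gamma+o(1)},\qquad
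\sum_k\lambda_k^\eps<\infty\quad\text{for all }\eps>0 .
\end{equation}
We call the kernel \emph{entire} if it extends to all of $\mathbb C$. We say that $\cL$ has the
\emph{Chebyshev property} if, for each $k$, every nonzero $f\in V_k$ has at most $k-1$ zeros in
the interior of $\cS$.

Let $w$ be a weight and $m=1/w$. We say that $w$ \emph{has a break} if, at some interior point
$x_0$, there are distinct holomorphic germs $m_-,m_+$ with $m=m_-$ just left of $x_0$ and
$m=m_+$ just right of $x_0$. Nonconstant step functions and splines with a genuine knot are
examples. We say that $w$ \emph{is branched} if $m$ has a holomorphic germ $m_-$ at an interior
point $x_0$ whose continuation along some closed path is a different germ $m_+$. An example is
$w(x)=\sqrt{1+x}$ on $[0,1]$. Both classes contain weights arbitrarily close to $1$.

\begin{theorem}[Polynomial price]\label{thm:analytic}
Under Assumption~\ref{as:analytic}, let $\cQ=\{\cL^s,m\}$ consist of the norms $H_G^s$ and
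$\|\cdot\|_w$, where $s\ge0$. Put
\[
\omega=\tfrac43\,(1-2^{-\gamma}).
\]
\begin{itemize}[leftmargin=8mm]
\item[\rm(a)] If $w$ has a break, there is $c>0$ such that $\Pi(\sigma)\ge\sigma^{-c}$ for all
small $\sigma$.
\item[\rm(b)] If the kernel is entire, and $w$ has a break or is branched, then
$\Pi(\sigma)\ge\sigma^{-\omega+o(1)}$. More precisely, for each $\sigma$ there are two functions
in $\BB$ with oracle errors at most $\sigma^{\omega+o(1)}$, such that every estimator has mean
square error at least $\sigma^{o(1)}$ at one of them.
\item[\rm(c)] If the kernel is entire, $\cL$ has the Chebyshev property, $s=0$, and $w$ is a
step function with one jump, then $\Pi(\sigma)=\sigma^{-\omega+o(1)}$.
\end{itemize}
\end{theorem}

The mechanism is a count of dimensions. The first norm recovers the functions in $V_k$ well,
and the second recovers those in $mV_k$ well. Their differences fill the space
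\[
W_k=V_k+mV_k ,
\]
which has dimension $2k$. So some difference is damped by $L$ by the factor
$\sqrt{\lambda_{2k}}$, which is far smaller than $\sqrt{\lambda_k}$. The proof has three steps.
\begin{itemize}[leftmargin=.7in]
\item[Step 1:] Bound the oracle errors.
\item[Step 2:] Show that the angle between $V_k$ and $mV_k$ is not too small.
\item[Step 3:] For (c), show that no element of $W_k$ is damped much more than this.
\end{itemize}
Each step is one lemma. The last two are proved in Appendix~\ref{app}.

\begin{lemma}[Oracle errors]\label{lem:oracle}
Let Assumption~\ref{as:analytic} hold. For $Q\in\{I,m\}$ we have $v(\lambda)=\lambda^{-1+o(1)}$
as $\lambda\to0$. For $\cQ=\{\cL^s,m\}$, if $\phi=\cL u$ or $\phi=m\cL u$ with $\|u\|\le t$ and
$t\ge\sigma$, then
\[
e_*(\phi)\le C_\eps\,\sigma^2(t/\sigma)^{2/3+\eps}\qquad\text{for every }\eps>0 .
\]
\end{lemma}
\begin{proof}
For $Q=m$ we have $\|QL^*u_i\|^2\asymp\mu_i\asymp\lambda_i$, so \eqref{eq:vdiag} holds for this
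norm with $s_j=0$. For $\eps\le1$, the $i$th term of \eqref{eq:vdiag} is at most
$\tau^{-1-\eps}\lambda_i^\eps$. The last term with $\lambda_i\ge\tau$ equals $\tau^{-1+o(1)}$.
By \eqref{eq:rv}, the sum is therefore $\tau^{-1+o(1)}$.

For $Q=\cL^s$ and $\lambda=\tau^{s+1}$, spectral calculus gives $\|R_\lambda\cL\|\le\tau$. For
$Q=m$ and $\lambda=\tau$, the operator $R_\lambda m\cL=\tau(I-R_\lambda)$ has norm at most
$C\tau$. Take $\tau=(\sigma/t)^{2/3}$.
\end{proof}

\begin{lemma}[Transversality]\label{lem:angle}
Let Assumption~\ref{as:analytic} hold and let $w$ have a break. For every $\eps>0$ there are
$c,A>0$ such that
\[
\|f+mg\|\ge c\,\lambda_n^\eps\lambda_d^A\,\|g\|
\qquad\text{for all }d\le n,\ f\in V_n,\ g\in V_d .
\]
If the kernel is entire, this holds with $A=\eps$, and it also holds when $w$ is branched.
\end{lemma}

\begin{lemma}[Stability on $W_k$]\label{lem:cheb}
Under the hypotheses of Theorem~\ref{thm:analytic}{\rm(c)}, for every $\eps>0$ there is $c>0$
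such that $\|P_{2k}h\|\ge c\lambda_k^\eps\|h\|$ for all $k$ and all $h\in W_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
We start with (b), which is the simplest.

\emph{Part (b).} For each $k$, counting dimensions gives $f,g\in V_k$ such that
\[
h=f-mg\perp V_{2k-1},\qquad\|f\|+\|mg\|=1 .
\]
If $\|mg\|\le1/4$, then $\|h\|\ge1/2$. Otherwise $\|g\|\ge c$, and Lemma~\ref{lem:angle}
applies. In both cases
\begin{equation}\label{eq:pair}
\|f-mg\|\ge\lambda_k^{o(1)},\qquad\|L(f-mg)\|\le\lambda_{2k}^{1/2}.
\end{equation}
Take the first $k$ with $\lambda_{2k}\le\sigma^2$. By \eqref{eq:rv},
$\lambda_k=\sigma^{2^{1-\gamma}+o(1)}$. Lemma~\ref{lem:oracle}, with $t=C/\lambda_k$, bounds both
$e_*(f)$ and $e_*(mg)$ by
\[
\sigma^{4/3+o(1)}\lambda_k^{-2/3}=\sigma^{\omega+o(1)} .
\]
Now apply \eqref{eq:twopoint} to $f$ and $mg$.

\emph{Part (a).} Here the angle may be too small for the previous argument, so we compare
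volumes. Take $A$ from Lemma~\ref{lem:angle} with $\eps=1/4$, and fix $\zeta\in(0,1)$ with
$(A+1)\zeta^\gamma<1/4$. Let $n$ be the largest integer with $\lambda_{2n}\ge\sigma^{1/2}$, and let
$d=\lfloor\zeta n\rfloor$. For small $\sigma$ and $u'\in V_d$,
\[
\|(I-P_n)m\cL u'\|\ge c\lambda_n^{1/4}\lambda_d^{A+1}\|u'\|\ge\lambda_n^{1/2}\|u'\| .
\]
Consider the map $\Gamma(u,u')=\cL u-m\cL u'$ on $V_n\times V_d$. It sends $V_n\times\{0\}$ onto
$V_n$, so it is block triangular with respect to $V_n\oplus V_n^\perp$. Consequently,
\[
\prod_{i\le n+d}\nu_i(\Gamma)\ge\lambda_n^{d/2}\prod_{i\le n}\lambda_i
\ge\lambda_n^{-d/2}\prod_{i\le n+d}\lambda_i .
\]
Since $\lambda_n=\sigma^{2^{-\gamma-1}+o(1)}$, there are a constant $c_1>0$ and an index $i\le n+d$
such that
\[
\nu_i(\Gamma)/\lambda_i\ge\lambda_n^{-d/(4n)}\ge\sigma^{-c_1}.
\]
In particular, $\sigma^{1/2}\le\lambda_i\le C\sigma^{c_1}$.

In the span of the first $i$ right singular vectors of $\Gamma$, choose $(u,u')$ such that
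$h=\Gamma(u,u')$ is orthogonal to $V_{i-1}$ and has norm $\sigma\lambda_i^{-1/2}$. Then
$\|Lh\|\le\sigma$, and
\[
\|(u,u')\|\le\|h\|/\nu_i(\Gamma)\le t:=\sigma^{1+c_1}\lambda_i^{-3/2}.
\]
For small $\sigma$ we have $\sigma\le t\le\sigma^{1/4}$. So $\cL u$ and $m\cL u'$ lie in $\BB$. By
Lemma~\ref{lem:oracle}, their oracle errors are at most
\[
\sigma^{2+2c_1/3+o(1)}\lambda_i^{-1}=\sigma^{2c_1/3+o(1)}\|h\|^2 .
\]
Their difference is $h$, so \eqref{eq:twopoint} gives $\Pi\ge\sigma^{-2c_1/3+o(1)}$.

\emph{Part (c).} By (b) and Theorem~\ref{thm:price}, it suffices to prove that
$\kappa\le\sigma^{-\omega+o(1)}$. For any $h$, we apply Lemma~\ref{lem:cheb} to the nearest point
of $W_k$ and use $\|P_{2k}h\|\le\lambda_{2k}^{-1/2}\|Lh\|$. This gives
\begin{equation}\label{eq:Wstab}
\|h\|\le C_\eps\lambda_k^{-\eps}\bigl(\dist(h,W_k)+\lambda_{2k}^{-1/2}\|Lh\|\bigr).
\end{equation}
For $Q\in\{I,m\}$, Lemma~\ref{lem:path}(a) gives
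\begin{equation}\label{eq:Wdist}
\dist(\phi,W_k)\le C(1+\lambda_k/\lambda)\|R_\lambda\phi\| .
\end{equation}

Take an admissible quadruple with $\delta\le2$. Put $h=\phi-\phi'$,
$x=\delta/\sigma\in[1,2/\sigma]$ and $q=2^\gamma$. If $e(\phi;Q,\lambda)\le\delta^2$, then
$1/\lambda\le\sigma^{o(1)}x^2$ by Lemma~\ref{lem:oracle}. The same applies to $\phi'$. Hence
\[
\dist(h,W_k)\le\sigma^{o(1)}\delta\,(1+\lambda_kx^2).
\]
Let $k$ be the first index with $\lambda_k\le x^{-6/(q+2)}$. By \eqref{eq:rv},
$\lambda_{2k}^{-1/2}\le\sigma^{o(1)}x^{3q/(q+2)}$. We combine these bounds with
\eqref{eq:Wstab}, \eqref{eq:adm} and $\|h\|\le2$, and obtain
\[
\frac{\|h\|}{\delta}\le\sigma^{o(1)}\min\Bigl\{x^{\frac{2q-2}{q+2}},\ \frac1{\sigma x}\Bigr\}.
\]
The minimum is largest at $x=\sigma^{-(q+2)/(3q)}$, where it equals
$\sigma^{-(2q-2)/(3q)}=\sigma^{-\omega/2}$.
\end{proof}

The same loss appears in the convergence rates over fixed source sets. For $0<r\le1$, the
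functions of smoothness $r$ for the two norms form the sets
\[
\Phi_1=\cL^r\BB,\qquad\Phi_2=(m\cL)^r\BB ,
\]
where the second power is defined in the inner product of $\|\cdot\|_w$.

\begin{corollary}[The smoothness is divided by $2^\gamma$]\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:analytic}{\rm(c)}, for $j=1,2$,
\[
\inf_{\widehat\phi}\sup_{\phi\in\Phi_j}\E\|\widehat\phi-\phi\|^2=\sigma^{\frac{4r}{2r+1}+o(1)},
\qquad
\inf_{\widehat\phi}\sup_{\phi\in\Phi_1\cup\Phi_2}\E\|\widehat\phi-\phi\|^2
=\sigma^{\frac{4r}{2r+2^\gamma}+o(1)} .
\]
\end{corollary}
\begin{proof}
The first rate is classical. On $\Phi_j$, the matching norm has
$\|R_\lambda\phi\|\le C\lambda^r$ and $v(\lambda)=\lambda^{-1+o(1)}$, which gives the upper bound.
For the lower bound, apply \eqref{eq:twopoint} to $0$ and a multiple of an eigenfunction of
$Q\cL$ with eigenvalue $\sigma^{2/(2r+1)+o(1)}$.

For the union, take the first $k$ with $\lambda_k^r\lambda_{2k}^{1/2}\le\sigma$. Then
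$\lambda_k=\sigma^{2/(2r+2^\gamma)+o(1)}$. Take $f,g$ from \eqref{eq:pair}, and write
$mg=m\cL u$ with $\|u\|\le C/\lambda_k$. The moment inequality gives
\[
\|(m\cL)^{1-r}u\|_w\le\|mg\|_w^{1-r}\|u\|_w^r\le C\lambda_k^{-r}.
\]
Thus $c\lambda_k^rmg\in\Phi_2$ and $c\lambda_k^rf\in\Phi_1$ for a small $c$. Now
\eqref{eq:twopoint} gives the lower bound $\lambda_k^{2r+o(1)}$.

By Lemmas~\ref{lem:angle} and~\ref{lem:cheb}, $P_{2k}:W_k\to V_{2k}$ is a bijection whose
inverse has norm at most $C_\eps\lambda_k^{-\eps}$. Define $\widehat\phi\in W_k$ by
\[
P_{2k}\widehat\phi=\sum_{i\le2k}\lambda_i^{-1}\ip{y,L\psi_i}\psi_i .
\]
By \eqref{eq:Wdist} with $\lambda=\lambda_k$, we have $\dist(\phi,W_k)\le C\lambda_k^r$ on
$\Phi_1\cup\Phi_2$. The mean square error is therefore at most
$C_\eps\lambda_k^{-2\eps}(\lambda_k^{2r}+2k\sigma^2/\lambda_{2k})$. Since $\eps$ is arbitrary,
\eqref{eq:rv} gives the upper bound $\lambda_k^{2r+o(1)}$.
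\end{proof}

\section{Examples}
In each example the operator is rescaled, if necessary, so that $\|L\|\le1$.

\subsection{Polynomial and exponential spectral decay}
The Fredholm equation tested in \cite{LL23} has $L=(\partial_x^2+4)^{-1}$ on $(0,1)$ with
Dirichlet conditions. This operator is self-adjoint and maps $L^2$ isomorphically onto
$H^2\cap H_0^1$. So Assumption~\ref{as:mild} holds with $a=2$. By Theorem~\ref{thm:mild}, one
rule matches the best of $L^2$, $H_G^1$, $H_G^2$, $H^1$, $H_0^1$ and a step-weighted $L^2$ norm,
up to a constant.

Harmonic continuation has $L\sin kx=\ee^{-\theta k}\sin kx$ on $[0,\pi]$. The spectrum decays
exponentially and the kernel is analytic. Selection among the norms $H_G^s$ costs less than a
logarithm, by Proposition~\ref{prop:adaptive}. Adding one step-weighted $L^2$ norm raises the
price to a power of $\sigma$, by Theorem~\ref{thm:analytic}(a).

\subsection{Exact exponents}
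Let $\cQ$ consist of the $L^2$ norm and a step-weighted $L^2$ norm with one jump.

\emph{Backward heat equation.} Here $L\sin kx=\ee^{-Tk^2}\sin kx$ on $[0,\pi]$. The kernel is
entire and $\gamma=2$. The Chebyshev property holds because each element of $V_k$ is $\sin x$
times a polynomial in $\cos x$ of degree less than $k$. Hence $\Pi(\sigma)=\sigma^{-1+o(1)}$.
For $r=1$, the minimax exponent drops from $4/3$ to $2/3$.

\emph{Gaussian deconvolution.} Let $K(t,x)=\ee^{-(t-x)^2}$, with $t\in\mathbb R$ and $x\in\cS$.
This kernel is entire, and the kernel of $\cL$ is a multiple of
\[
\ee^{-(x-x')^2/2}=\ee^{-x^2/2}\,\ee^{-x'^2/2}\sum_{j\ge0}\frac{(xx')^j}{j!}.
\]
For polynomials of degree less than $k$, the $L^2(\cS)$ norm and the coefficient norm agree up
to a factor $\ee^{O(k)}$. The min-max principle then gives $\lambda_k=\ee^{O(k)}/k!$, so
$\gamma=1$. The Gaussian kernel is strictly totally positive, and continuous symmetric strictly
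totally positive kernels have the Chebyshev property (Kellogg, Gantmacher and Krein; see
\cite{Pinkus}). Hence $\Pi(\sigma)=\sigma^{-2/3+o(1)}$. For $r=1$, the minimax exponent drops
from $4/3$ to $1$.

\subsection{Lebesgue measure or the data-dependent measure}
Two choices of $\rho$ are proposed in \cite[Section 2.2]{LL23}: Lebesgue measure, and the
measure with density proportional to $w(x)=\int|K(t,x)|\,dt$. Take the entire kernel
$K(t,x)=\cos(tx)$, with $t\in[0,1]$ and $x\in[0,\pi]$. Then
\[
w(x)=\frac{\sin x}{x}\quad(x\le\pi/2),\qquad w(x)=\frac{2-\sin x}{x}\quad(x\ge\pi/2),
\]
so $w$ has a break. The operator $\cL$ is a multiple of the even part of the sinc-kernel
operator on an interval. The $j$th eigenvalue of the latter has logarithm asymptotic to
$-2j\log j$ \cite{Widom}, so $\gamma=1$. By Theorem~\ref{thm:analytic}(b), choosing between the
two $L^2_\rho$ regularizers costs at least $\sigma^{-2/3+o(1)}$. The two norms are equivalent,
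so it does not matter which one measures the error.

\section{Limitations}
The rule of Theorem~\ref{thm:price} uses $\sigma$ and $\kappa(\sigma)$. The modulus does not
depend on the true solution, but we give no efficient way to compute it.

The price is a worst case over the unit ball, and the extremal pairs change with $\sigma$. We
do not claim a polynomial loss at one fixed solution. We also do not quantify the $o(1)$ terms,
which may decay slowly.

The exact exponent is proved only under the hypotheses of Theorem~\ref{thm:analytic}(c). In the
other analytic cases we have lower bounds. Theorems~\ref{thm:mild} and~\ref{thm:analytic} are
one-dimensional, although Theorem~\ref{thm:price} is not.

Finally, the upper bound uses the convexity of the sets $C_\alpha$, which comes from the
linearity of the estimators. It does not cover non-Hilbert penalties such as $L^1$.

\section{Conclusion}
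A two-point modulus determines how well the norm and the hyper-parameter can be selected
jointly. For finitely smoothing operators, the data reproduce the oracle's error over the usual
norms up to a constant. For analytic kernels, even two nearly equal norms can force a
polynomial loss on every estimator. In such problems, the rate promised by an oracle comparison
can be guaranteed only with prior knowledge of the right norm.

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
\textbf{Part (a).} The operators $Q\cL$ and $LQL^*$ have the same nonzero spectrum, so
$Q\cL+\lambda$ is invertible. From $(Q\cL+\lambda)QL^*=QL^*(LQL^*+\lambda)$ we get
$T_\lambda L=(Q\cL+\lambda)^{-1}Q\cL$.

\textbf{Part (b).} The operator $QL^*$ vanishes on the null space of $LQL^*$, and
$T_\lambda u_i=QL^*u_i/(\mu_i+\lambda)$. This gives the series. Its continuity and its limits
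follow from $\mu_i^2\le\|QL^*u_i\|^2\le\|Q\|\mu_i$. The last inequality follows term by term
from $(x-x')^2\le x^2-x'^2$ for $x\ge x'\ge0$.

\textbf{Part (c).} By the resolvent identity,
$R_{\lambda'}=\bigl(\frac{\lambda'}{\lambda}I+(1-\frac{\lambda'}{\lambda})R_{\lambda'}\bigr)R_\lambda$.
The first factor has norm at most $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mild}]
Cut $(0,1)$ at the breakpoints of all the weights, and divide each piece into $n$ equal cells.
Let $Y_n$ consist of the functions that are polynomials of degree at most $p_0$ on each cell.
Here $p_0$ is fixed and exceeds all Sobolev orders used below. Let $\chi_n$ equal, on each cell,
an affine copy of a fixed nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Scaling,
equivalence of norms on polynomials, and the Bramble--Hilbert lemma give
\begin{equation}\label{eq:fe}
\ip{g,\chi_ng}\ge c\|g\|^2,\qquad\|\chi_ng\|_{H^t}\le Cn^t\|g\|,\qquad
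\dist(f,Y_n)\le Cn^{-t}\|f\|_{H^t}
\end{equation}
for $g\in Y_n$. In the last bound, the $H^t$ norm may be taken piece by piece.

Let $g$ be the projection of $h$ onto $Y_n$. Since $\chi_ng\in H_0^a$,
\[
c\|g\|^2\le\ip{h,\chi_ng}+\|h-g\|\|g\|\le\bigl(Cn^a\|Lh\|+\|h-g\|\bigr)\|g\| .
\]
This proves \eqref{eq:mildstab}.

The space $\chi_nY_n$ has dimension at least $n$. On it, $\|f\|_{H^t}\le Cn^t\|f\|$, and hence
$\|Lf\|\ge c\|f\|^2/\|f\|_{H^a}\ge cn^{-a}\|f\|$. So $\lambda_n\ge cn^{-2a}$. The reverse
inequality follows from $\dist(\cL u,Y_n)\le Cn^{-2a}\|u\|$ and $\dim Y_n\le Cn$.

Take $p=2a(s+1)$, $2a$ and $2a+2k$ for the adaptive, weighted and Sobolev norms, respectively.
In the first case $\mu_n=\lambda_n^{s+1}$. In the other two, $\mu_n$ is the $n$th max-min value
of $\|Lf\|^2/\|f\|_*^2$, and we use the trial space $\chi_nY_n$. This proves the first bound in
\eqref{eq:jackson}. We check the second bound case by case.
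\begin{itemize}[leftmargin=6mm]
\item For $Q=\cL^s$, fix an integer $j\ge s+1$ and split $u$ spectrally at $n^{-2a}$. The small
eigenvalues contribute at most $n^{-p}\|u\|$ to $\cL^{s+1}u$. The rest is $\cL^j\tilde u$ with
$\|\tilde u\|\le n^{2a(j-s-1)}\|u\|$. Apply \eqref{eq:fe} with $t=2aj$.
\item For $Q=m$, the function $m\cL u$ is piecewise in $H^{2a}$, with norm at most $C\|u\|$.
\item For a Sobolev norm, $f=Q\cL u$ satisfies $\|f\|_{H^k}\le\|u\|$ and solves the ordinary
differential equation $\sum_{i\le k}(-1)^if^{(2i)}=\cL u$. Hence $\|f\|_{H^p}\le C\|u\|$.
\end{itemize}

It remains to prove that the Sobolev norms are stable. For $\lambda\ge1$ we have
$\|T_\lambda L\|\le\|Q\|$. For $\lambda<1$, let $n=\lceil\lambda^{-1/p}\rceil$ and $\|\phi\|=1$. By
the first bound in \eqref{eq:fe}, there is $g\in Y_n$ with $\|g\|\le C$ such that $f=\chi_ng$
satisfies $\phi-f\perp Y_n$. The other two bounds give
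\[
\|f\|_{H^k}\le Cn^k,\qquad\|L(\phi-f)\|\le C\|\phi-f\|_{(H^a)'}\le Cn^{-a}.
\]
The function $z=T_\lambda L\phi$ minimizes $\|L(z-\phi)\|^2+\lambda\|z\|_{H^k}^2$. Comparison
with $f$ yields $\|L(z-f)\|\le Cn^{-a}$ and $\|z-f\|_{H^k}\le Cn^k$. By \eqref{eq:mildstab} and
\eqref{eq:fe}, $\|z-f\|\le C$. Hence $\|z\|\le C$.
\end{proof}

For Lemma~\ref{lem:angle} we need an $L^2$ form of the two-constants theorem. Let
$U\subset\mathbb C$ be a bounded convex domain and $J\subset U$ a compact real interval. Let
$\mathfrak h$ be the continuous function on $\overline U$ that equals $1$ on $J$, vanishes on
$\partial U$, and is harmonic in $U\setminus J$. It is positive in $U$. It tends to $1$ locally
uniformly when $U$ is a disc about $0$ whose radius tends to infinity.

\begin{lemma}[Propagation of smallness]\label{lem:tc}
Let $F\subset U$ be compact and $0<\vartheta<\min_F\mathfrak h$. For bounded holomorphic $f$ on $U$,
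\[
\sup_F|f|\le C\,\|f\|_{L^2(J)}^{\vartheta}\bigl(\sup_U|f|\bigr)^{1-\vartheta},
\]
where $C$ does not depend on $f$.
\end{lemma}
\begin{proof}
Assume $\sup_U|f|=1$. Let $G$ be a primitive of $f$ that vanishes at a point of $J$. Then
$|G|\le C$ on $U$ and $|G|\le C\|f\|_{L^2(J)}$ on $J$. The maximum principle for $\log|G|$ (the
two-constants theorem \cite{Ransford}) gives $|G|\le C\|f\|_{L^2(J)}^\vartheta$ on the
neighborhood $\{\mathfrak h>\vartheta\}$ of $F$. Cauchy's estimate for $G'=f$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Every $f\in V_n$ equals $L^*z$ for some $z$ with $\|z\|\le\lambda_n^{-1/2}\|f\|$. So it extends
holomorphically, and
\begin{equation}\label{eq:growth}
\sup_U|f|\le C_U\lambda_n^{-1/2}\|f\|
\end{equation}
on a bounded convex neighborhood $U$ of $\cS$. For an entire kernel, $U$ may be any large disc.

Normalize $\|g\|=1$ and put $\eta=\|f+mg\|$. We may assume $\eta\le1$, so that $\|f\|\le C$. Let
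$\eps'>0$ be small.

Suppose that $w$ has a break at $x_0$. For $J=\cS$, the function $\mathfrak h$ is close to $1$
near $x_0$. By Lemma~\ref{lem:tc} and \eqref{eq:growth}, there is a disc $\mathbb D$ about $x_0$,
of radius $\varrho=\varrho(\eps')$, on which $m_\pm$ are bounded and holomorphic and
\begin{equation}\label{eq:local}
|f|+|g|\le C\lambda_n^{-\eps'} .
\end{equation}
The functions $f+m_-g$ and $f+m_+g$ have $L^2$ norm at most $\eta$ on $[x_0-\varrho/2,x_0]$ and
$[x_0,x_0+\varrho/2]$, respectively. Lemma~\ref{lem:tc} in $\mathbb D$ gives
\begin{equation}\label{eq:both}
|f+m_-g|+|f+m_+g|\le C\eta^{\vartheta_0}\lambda_n^{-\eps'}
\end{equation}
on the concentric disc of half the radius. By scale invariance of $\mathfrak h$, the exponent
$\vartheta_0>0$ does not depend on $\varrho$ or $\eps'$.

Suppose instead that the kernel is entire and $w$ is branched. Taking $U$ large shows that
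\eqref{eq:local} holds on any fixed bounded set. Lemma~\ref{lem:tc} bounds $f+m_-g$ on a small
disc about $x_0$. We continue this function along the closed path, applying the three-circles
theorem on a fixed finite chain of discs. It returns as $f+m_+g$. So \eqref{eq:both} again
holds near $x_0$, with $\vartheta_0$ depending only on the chain.

In both cases, choose an interval $J_0\subset\cS$ on which \eqref{eq:both} holds and
$|m_+-m_-|\ge c$. Subtraction gives
$\|g\|_{L^2(J_0)}\le C\eta^{\vartheta_0}\lambda_n^{-\eps'}$. On the other hand,
Lemma~\ref{lem:tc} with $J=J_0$ and $F=\cS$, and \eqref{eq:growth} for $V_d$, give
\[
1\le C\|g\|_{L^2(J_0)}^{\vartheta_1}\lambda_d^{-(1-\vartheta_1)/2}
\]
for some $\vartheta_1\in(0,1)$. Therefore
\[
\eta\ge c\,\lambda_n^{\eps'/\vartheta_0}\lambda_d^A,\qquad
A=\frac{1-\vartheta_1}{2\vartheta_0\vartheta_1}.
\]
Take $\eps'\le\eps\vartheta_0$. For an entire kernel, enlarging $U$ in the last step makes
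$\vartheta_1$ as close to $1$ as we wish, so that $A\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
Let $h\in W_k$ with $\|h\|=1$. On each of the two intervals where $w$ is constant, $h$ agrees
with an element of $V_k$. So $h$ has $j\le2(k-1)+1$ sign changes, counting a possible one at the
jump. Choose $g\in V_{j+1}\subset V_{2k}$ with $\|g\|=1$ that vanishes at these $j$ points.

A nonzero element of a Chebyshev space of dimension $j+1$ has at most $j$ zeros, even when
interior zeros without a sign change are counted twice \cite[Chapter I]{KS}. Hence $g$ changes
sign at these points and nowhere else. We may take $hg\ge0$, and then
\begin{equation}\label{eq:sign}
\|P_{2k}h\|\ge\ip{h,g}=\int_\cS|h||g|>0 .
\end{equation}
By compactness, this proves the lemma for any finite range of $k$. Now let $k$ be large. On one
of the two intervals, say $I$, we have $h=f$ with $f\in V_k$ and $\|f\|\ge1/\sqrt2$.

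We claim that, for small $\eps>0$ and large $k$, every $u\in V_{2k}$ with $\|u\|=1$ satisfies
\begin{equation}\label{eq:remez}
\sup_E|u|>\lambda_{2k}^{C_0\eps}\qquad\text{whenever }E\subset\cS,\ |E|\ge|I|/3,
\end{equation}
where $C_0$ does not depend on $\eps$. Let $P$ be the Taylor polynomial of $u$ at the midpoint
of $\cS$, of degree $n=\lceil\eps\log(1/\lambda_{2k})\rceil$. Cauchy's estimate on the circle of
radius $\ee^{2/\eps}|\cS|$, together with \eqref{eq:growth}, gives
$\sup_\cS|u-P|\le C_\eps\lambda_{2k}^{3/2}$. In particular, $\sup_\cS|P|\ge c$. The Remez
inequality \cite{BE} states that
\[
\sup_E|P|\ge\Bigl(\frac{|E|}{4|\cS|}\Bigr)^n\sup_\cS|P| .
\]
This proves \eqref{eq:remez}.

By \eqref{eq:remez}, the set where $|u|\le\lambda_{2k}^{C_0\eps}$ has measure less than $|I|/3$.
We apply this to $f/\|f\|$ and to $g$. Both exceed $\lambda_{2k}^{C_0\eps}$ in absolute value on a
common subset of $I$ of measure at least $|I|/3$. So \eqref{eq:sign} gives
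$\|P_{2k}h\|\ge c\lambda_{2k}^{2C_0\eps}$. Since $\eps$ is arbitrary, \eqref{eq:rv} completes the
proof.
\end{proof}

\end{document}
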